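# On the Dimension of Fixed Filters for Output Regulation of LTI Systems with Unknown Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven regulators based on non-minimal realizations pass the input and the outputs through a filter fixed in advance, and learn only a static gain. For a single-input plant, each known disturbance frequency costs two filter states. This article determines the worst-case cost of an unknown frequency. We consider robust regulation against $k$ sinusoids for single-input plants with $p$ measured outputs and order at most $n$, where $n\ge3$. Up to additive terms independent of $k$, the smallest filter that serves every plant and all non-resonant frequencies in a given interval has $2k$ states for minimum-phase plants, $3k$ states for stable plants, and $2(p+1)k$ states for arbitrary plants. The lower bounds hold however the gain is computed. The one for stable plants assumes that the filter modes not driven by the regulated output are stable. With $m$ inputs, $m$ regulated outputs and $n\ge m+2$, the cost per frequency for arbitrary plants lies between $2p$ and $2(p+1)$. It equals $2(p+1)$ if the regulated outputs are filtered separately from the other signals.

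**Index Terms.** Data-driven control, output regulation, internal model principle, unknown exosystem, fundamental limitations.

## I. Introduction

Many learning controllers consist of a linear filter, driven by the plant input and output, and a static gain acting on the filter state. The filter can be run on the data before anything is known about the plant. The closed-loop matrix is affine in the gain, which can therefore be found by linear matrix inequalities (LMIs), value iteration or adaptation. This article asks how large the filter must be when it also has to be independent of the disturbance frequencies.

### Filter-Based Data-Driven Regulation

Bosso, Borghesi, Iannelli, Notarstefano and Teel [1] use this architecture to solve the output regulation problem from one input-output experiment. Their filter combines an observer of a non-minimal realization with an internal model built from known frequencies. With one regulated output, $k$ sinusoids add $2k$ states, however many outputs are measured.

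Their stabilization results have been extended to arbitrary observability indices [2] and to noisy data [3], and related regulators appear in [4], [5]. Unknown frequencies are treated in [6] by tuning the state matrix of the internal model, so that the filter is no longer fixed.

### Internal Models for Unknown Frequencies

Two classical devices keep the filter fixed. Nikiforov's canonical internal model [7], [8] adds $2k$ states driven by the input, and is combined with high gain for minimum-phase plants. Alternatively, the exosystem can be absorbed into the plant model [9], which adds $2k$ states to every input and output channel. Other designs use a model of the plant [10], [11].

The internal model principle [12] requires $2k$ states per regulated output. We know of no stronger lower bound for fixed filters. In particular, it was unclear whether a better filter could make the cost achieved in [1] valid for unknown frequencies.

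### Article Contribution

We show that no such filter exists outside the minimum-phase setting, and we determine the cost. The lower bounds below allow plants of order three, or $m+2$ when there are $m$ inputs.

**1)** For stable single-input plants of order at most $n$, a filter with $3k+2n$ states suffices. At least $3k-2$ states are necessary if the filter modes not driven by the regulated output are stable. Thus the first classical device is too small for this class, and the second is too large.

**2)** For arbitrary single-input plants with $p$ outputs, the smallest dimension lies between $(p+1)(2k+n-9)$ and $(p+1)(2k+n)$. Here the second device is optimal within nine states per channel. Even unregulated outputs must carry their own $2k$ states.

**3)** For plants with $m$ inputs and $m$ regulated outputs, $2k(p+1)$ states suffice, up to a term independent of $k$. This improves on the $2k(p+m)$ states of the second device. At least $2kp$ states are necessary, and at least $2k(p+1)-6$ if the regulated outputs are filtered separately.

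The lower bounds allow the gain to depend on the exact plant and frequencies, so they apply to every learning method. In the upper bounds the gain is constructed from these quantities. Estimating them from data is not addressed.

### Article Organization

Section II formulates the problem, and Section III translates it into polynomial language. Sections IV and V treat single-input and multi-input plants. Section VI gives an example, and Section VII lists what remains open. The longer proofs are in the Appendix.

### Notation

The open right half-plane is $\mathbb C_+$. A polynomial is Hurwitz if it is nonzero and all its roots have negative real part. For a real rational function $f$, let $f^*(s)=f(-s)$, so that $f^*(\mathrm i\omega)=\overline{f(\mathrm i\omega)}$. The norm $\|f\|$ of a polynomial is the Euclidean norm of its coefficients. Limits of polynomials are always taken in bounded degree. We repeatedly use Hurwitz's theorem: a nonzero limit of polynomials without roots in an open set has no root in that set.

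## II. Problem Statement

### A. Regulation with a Fixed Filter

Consider the plant and exosystem

$$\dot x=Ax+Bu+Pw,\qquad y=\begin{bmatrix}e\\ y_r\end{bmatrix}=\begin{bmatrix}C_e\\ C_r\end{bmatrix}x+Qw,\qquad \dot w=Sw. \tag{1}$$

Here $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The regulated output is $e\in\mathbb R^m$, and $y_r$ is the residual output. Let $C=\operatorname{col}(C_e,C_r)$. The characteristic polynomial of $S$ is

$$m_S(s)=\prod_{j=1}^k(s^2+\omega_j^2),$$

with $k\ge1$ distinct positive frequencies $\omega_j$.

**Assumption 1.** The realization $(A,B,C)$ is minimal and has order at most $n$.

**Assumption 2.** The matrix $\begin{bmatrix}A-sI&B\\ C_e&0\end{bmatrix}$ is nonsingular at every root of $m_S$.

The controllers under study are

$$\dot\zeta=F\zeta+Gu+Ly,\qquad u=K\zeta,\qquad \zeta\in\mathbb R^\mu, \tag{2}$$

with $L=[L_e\ \ L_r]$ partitioned like $y$. We call $(F,G,L)$ the *filter*. A gain $K$ is *regulating* if the loop (1), (2) is exponentially stable for $w=0$, and $e(t)\to0$ for all $P$, $Q$ and all initial conditions. Algorithm 2 of [1] produces such a gain, with $\zeta$ collecting its observer and internal model states.

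### B. Universal Filters

Fix $n,m,p,k$ and a nonempty open interval $\Omega\subset(0,\infty)$.

**Definition 1.** A filter is *universal* for a class of plants satisfying Assumption 1 if a regulating gain exists for every plant in the class and all distinct $\omega_1,\dots,\omega_k\in\Omega$ satisfying Assumption 2.

We seek the smallest dimension $\mu$ of a universal filter. Our lower bounds hold for every $\Omega$, however short. Our constructions work for $\Omega=(0,\infty)$.

The constructions use *parallel filters*. The parallel filter of sizes $(N_1,\dots,N_{m+p})$ passes the $l$-th entry of $\operatorname{col}(u,e,y_r)$ through a chain of $N_l$ lags $1/(s+1)$. Omitted sizes are zero.

## III. Polynomial Description of the Regulators

Let $a=\det(sI-A)$, $T=C(sI-A)^{-1}B$, $\Delta=\det(sI-F)$, and

$$R=[R_u\ \ R_e\ \ R_r]=[I_m\ \ 0]-K(sI-F)^{-1}[G\ \ L]. \tag{3}$$

For a parallel filter, $R$ can be any matrix with $R(\infty)=[I_m\ \ 0]$ whose $l$-th column is a polynomial in $1/(s+1)$ of degree at most $N_l$. The gain $K$ lists the coefficients, up to sign.

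The first lemma is the internal model principle [12] in this notation.

**Lemma 1.** *The closed-loop characteristic polynomial is*

$$\varphi=a\,\Delta\det\big(R\operatorname{col}(I_m,T)\big). \tag{4}$$

*Suppose that $\Delta(\mathrm i\omega_j)\ne0$ for all $j$. Then $K$ is regulating if and only if $\varphi$ is Hurwitz and $R_u$, $R_r$ vanish at every root of $m_S$.*

*Proof.* Formula (4) follows by taking Schur complements. Let $\varphi$ be Hurwitz and $s=\mathrm i\omega_j$. The steady-state amplitudes at this frequency are the unique solution of

$$(sI-A)\bar x=B\bar u+\bar p,\qquad \bar y=C\bar x+\bar q,\qquad R(s)\operatorname{col}(\bar u,\bar y)=0,$$

where $\bar p,\bar q$ are the amplitudes of $Pw,Qw$. This square system is nonsingular, so $R(s)$ has full row rank and $\dim\ker R(s)=p$.

Real matrices $P,Q$ produce arbitrary complex $\bar p,\bar q$. Hence every vector of $\ker R(s)$ is a steady state: take $\bar x=0$, $\bar p=-B\bar u$ and $\bar q=\bar y$. Regulation therefore means $\ker R(s)\subset\{\bar e=0\}$ for each $j$. Both subspaces have dimension $p$, so this is equivalent to the reverse inclusion, that is, to $R_u(s)=0$ and $R_r(s)=0$. ∎

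For $m=1$, write $v=\operatorname{col}(a,b,b_r)=a\operatorname{col}(1,T)$. Then $\varphi=\Delta Rv$, and Assumption 2 reads $b(\mathrm i\omega_j)\ne0$. Conversely, let $v$ be a polynomial vector without a common root, with $a$ monic of degree at most $n$ and all other entries of lower degree. Its controller canonical form is a plant satisfying Assumption 1.

The main lower bounds use plants with the numerator

$$b_\varepsilon(s)=(s-\varepsilon)^2+\bar\omega^2,\qquad \varepsilon>0,$$

where $\bar\omega\ge0$ is fixed. When many frequencies lie near these unstable zeros, a feedback term that does not vanish in the limit must have high degree. The next lemma makes this precise. It is proved in Appendix B.

**Lemma 2.** *Let $h\ge0$ and $\kappa$ be integers, let $\rho>0$, and let $V$ be a real polynomial with $V(\mathrm i\bar\omega)\ne0$. Suppose that, along a sequence $\varepsilon\downarrow0$, there are real polynomials $f_\varepsilon\ne0$ and $\psi_\varepsilon$ such that:*

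1. *$\deg f_\varepsilon\le\kappa$, and $\deg\psi_\varepsilon$ is bounded;*
2. *$(s^2+\omega_\varepsilon^2)^h$ divides $\psi_\varepsilon$, for some real $\omega_\varepsilon$ with $|\omega_\varepsilon-\bar\omega|\le\bar\omega\varepsilon^2$;*
3. *$\psi_\varepsilon+Vb_\varepsilon f_\varepsilon$ is zero or has no root in $\{s\in\mathbb C_+:|s-\mathrm i\bar\omega|<\rho\}$.*

*Then $\kappa\ge2h-6$.*

The hypothesis $f_\varepsilon\ne0$ can be enforced by one interpolation condition in $\mathbb C_+$.

**Lemma 3.** *Let $\sigma>0$, and let $U,V$ be real polynomials with $U(\sigma)V(\mathrm i\bar\omega)\ne0$. Suppose that for every small $\varepsilon>0$ there are sequences of real polynomials $\varphi_l,f_l,M_l$ with*

$$U\varphi_l\equiv Vb_\varepsilon f_l \pmod{(s-\sigma)M_l}.$$

*Suppose also that the $\varphi_l$ are Hurwitz of uniformly bounded degree, that $\deg f_l\le\kappa$, and that the $M_l$ are monic of degree $2h$ and tend to $(s^2+\bar\omega^2)^h$. Then $\kappa\ge2h-6$.*

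*Proof.* Put $\psi_l=U\varphi_l-Vb_\varepsilon f_l$. Scale the nonzero pair $(\psi_l,f_l)$ to unit norm, and let $(\psi_\varepsilon,f_\varepsilon)$ be a limit point. Then $(s-\sigma)(s^2+\bar\omega^2)^h$ divides $\psi_\varepsilon$.

The polynomial $\psi_\varepsilon+Vb_\varepsilon f_\varepsilon$ is a limit of scalar multiples of $U\varphi_l$. So it is zero, or all its roots in $\mathbb C_+$ are roots of $U$. If $f_\varepsilon=0$, it equals $\psi_\varepsilon\ne0$ and vanishes at $\sigma$, which is impossible. Lemma 2 now applies with $\omega_\varepsilon=\bar\omega$ and $\rho$ small. ∎

## IV. Single-Input Plants

Throughout this section $m=1$. A plant is *minimum phase* if $b$ is Hurwitz, and *stable* if $a$ is Hurwitz.

### A. Minimum-Phase Plants

This case is essentially known [7], [8]. We include it for comparison.

**Proposition 1.** *The parallel filter of sizes $(n+2k,\,n)$ is universal for minimum-phase plants. Every universal filter for this class has $\mu\ge2k$.*

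*Proof.* Choose frequencies with $\Delta(\mathrm i\omega_j)\neq0$. By Lemma 1, $m_S$ divides $\Delta R_u$, which is monic of degree $\mu$. This gives the lower bound.

For the construction, let $R_u=m_SD/(s+1)^{n+2k}$ and $R_e=f/(s+1)^n$, with $D$ monic of degree $n$ and $\deg f<n$. Put $\tilde b=b(s+1)^{2k}$. Then $\varphi=(s+1)^n(am_SD+\tilde bf)$.

Divide $am_S=q\tilde b+c$, where $q$ has degree $r\in[1,n]$ and leading coefficient $q_0$. For $\gamma\ge1$, divide again to get $q_0(s+\gamma)^{2r}=qD_0+f_0$ with $\deg f_0<r$. Then

$$am_SD_0+\tilde bf_0=q_0\tilde b\,(s+\gamma)^{2r}+cD_0 .$$

On $\operatorname{Re}s\ge0$, the ratio $c/\tilde b$ is bounded and $D_0(s)=O(|s+\gamma|^r)$ uniformly in $\gamma$. So the first term dominates there for large $\gamma$. Take $(D,f)=(s+1)^{n-r}(D_0,f_0)$. ∎

### B. Stable Plants

**Theorem 1.** *For the class of stable plants:*

1. *The parallel filter of sizes $(n+2k,\,n+k)$, which has dimension $3k+2n$, is universal.*
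2. *If $n\ge3$, every universal filter with $(F,L_e)$ stabilizable has $\mu\ge3k-2$.*

The stabilizability condition holds whenever $F$ is Hurwitz. It also holds for the regulator of [1].

The construction uses low gain, as in Davison's tuning regulators [13]. Assigning the direction in which each of the $k$ poles $\mathrm i\omega_j$ moves would take $2k$ real parameters. Only the real parts matter, and the next lemma shows when about $k$ parameters control them for all frequencies at once.

For a nonzero real rational function $Z$, let $\operatorname{ord}_\lambda Z$ be its order of vanishing at $\lambda$, negative at poles. Define

$$\alpha(Z)=\sum_{\operatorname{Re}\lambda<0}\big|\operatorname{ord}_\lambda Z-\operatorname{ord}_{-\lambda}Z\big|.$$

The triangle inequality gives $|\alpha(ZZ')-\alpha(Z)|\le\alpha(Z')$.

**Lemma 4.** *Let $Z$ have no pole or zero at the roots of $m_S$. Suppose that $2k-N\le\alpha(Z)\le N$. Then $f\mapsto\big(\operatorname{Im}(Zf)(\mathrm i\omega_j)\big)_{j=1}^k$ maps the real polynomials of degree less than $N$ onto $\mathbb R^k$.*

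*Proof.* For each pair $\pm\lambda$ off the imaginary axis, give $\theta$ a root at the point where $Z$ has the larger order, with multiplicity equal to the difference. The monic polynomial $\theta$ so obtained is real, has degree $\alpha(Z)$, and is coprime with $\theta^*$. The function $E=Z/\theta$ has equal orders at $\lambda$ and $-\lambda$ for every $\lambda$. Hence $E^*=\tau E$ with $\tau=\pm1$, and on the imaginary axis

$$2\mathrm i\operatorname{Im}(Zf)=E\,(\theta f-\tau\theta^*f^*).$$

Let $g$ be a real polynomial with $\deg g<2k$ and $g^*=-\tau g$. Choose $f_2$ of degree less than $\alpha(Z)$ with $\theta^*f_2\equiv g \pmod\theta$, and put $f_1=(g-\theta^*f_2)/\theta$. By the hypothesis on $N$, both have degree less than $N$. The polynomial $f=(f_1-\tau f_2^*)/2$ then satisfies $\theta f-\tau\theta^*f^*=g$.

These polynomials $g$ form a space of dimension $k$, and only $g=0$ vanishes at all $\pm\mathrm i\omega_j$. Since each $E(\mathrm i\omega_j)$ is finite and nonzero, the image has dimension $k$. ∎

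*Proof of Theorem 1, item 1.* Let $R_u=m_SD/(s+1)^{n+2k}$ and $R_e=\gamma f/(s+1)^{n+k}$. Here $D$ is monic and Hurwitz of degree $n$, and $\deg f<n+k$. Then

$$\varphi=(s+1)^{n+k}\big(am_SD+\gamma\,b\,(s+1)^kf\big). \tag{5}$$

The second term in the bracket has lower degree than the first. At $\gamma=0$, all roots are stable except the simple roots $\pm\mathrm i\omega_j$.

Put $Z=b(s+1)^k/(aD)$, and write $m_S'(\mathrm i\omega_j)=\mathrm ic_j$ with $c_j$ real and nonzero. The root starting at $\mathrm i\omega_j$ satisfies

$$\operatorname{Re}\frac{ds}{d\gamma}\Big|_{\gamma=0}=-\frac{\operatorname{Im}(Zf)(\mathrm i\omega_j)}{c_j}.$$

It is therefore enough to achieve $\operatorname{Im}(Zf)(\mathrm i\omega_j)=c_j$ for all $j$, and to take $\gamma>0$ small.

If $k\le n$, then $f$ can take arbitrary complex values at the points $\mathrm i\omega_j$, and any $D$ works. Let $k>n$. For $l=0,\dots,n$, let $Z_l$ correspond to $D=(s+1)^{n-l}(s+2)^l$. Since $\alpha(b/a)\le2n-1$,

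$$\alpha(Z_0)\le k+n-1,\qquad \alpha(Z_n)\ge k-n+1,\qquad |\alpha(Z_{l+1})-\alpha(Z_l)|\le2 .$$

The first $l$ with $\alpha(Z_l)\ge k-n$ thus also has $\alpha(Z_l)\le k+n$. Lemma 4 with $N=n+k$ provides $f$. ∎

**Remark 1.** Item 2 is proved in Appendix B. A large plant gain forces $2k$ filter states to be unreachable from $e$. Lemma 2 then leaves only low-gain designs. For these, stability forces an imaginary part to oscillate about $k$ times in a short interval, which takes about $k$ further states.

### C. Arbitrary Plants

**Theorem 2.** *For the class of all single-input plants satisfying Assumption 1:*

1. *The parallel filter with $n+2k$ states on each of the $p+1$ channels is universal.*
2. *If $n\ge3$, every universal filter has $\mu\ge(p+1)(2k+n-9)$.*

*Proof.* *1)* This is standard pole placement. Choose a constant row $c$ such that $a$ and $b+cb_r$ are coprime. Let $\varphi_0$ be monic and Hurwitz of degree $\deg a+n+2k$. Choose $g$ of degree less than $2k$ with $gb\equiv\varphi_0 \pmod{m_S}$. Then solve

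$$Da+f(b+cb_r)=(\varphi_0-gb)/m_S$$

with $D$ monic of degree $n$ and $\deg f<n$. The choice $R=[m_SD\ \ \ m_Sf+g\ \ \ m_Sfc]/(s+1)^{n+2k}$ gives $\varphi=(s+1)^{p(n+2k)}\varphi_0$. Lemma 1 applies.

*2)* Let $\kappa=\lfloor\mu/(p+1)\rfloor$ and $\mathcal B=[G\ \ L]$. The matrix $[\mathcal B\ \ F\mathcal B\ \cdots\ F^\kappa\mathcal B]$ has more than $\mu$ columns. So $\sum_{l=0}^\kappa F^l\mathcal Bd^{(l)}=0$ for some real vectors $d^{(l)}$, not all zero. Put

$$d(s)=\sum_{l=0}^\kappa d^{(l)}s^l=\operatorname{col}(d_u,d_e,d_r).$$

Since $(sI-F)^{-1}(s^lI-F^l)$ is a polynomial of degree less than $l$,

$$f:=Rd\quad\text{is a polynomial of degree at most $\kappa$, for every }K. \tag{6}$$

We choose a plant vector $v$ that is parallel to $d$ at the roots of

$$M=(s-\sigma)(s^2+\bar\omega^2)^\eta,\qquad \eta=\lfloor(n-2)/2\rfloor .$$

Note that $\deg M<n$ and $2\eta\ge n-3$. It suffices to prove $\kappa\ge2k+2\eta-6$.

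*Case $d_e\ne0$.* Choose $\bar\omega\in\Omega$ and $\sigma>0$ such that $\Delta d_e$ is nonzero at $\mathrm i\bar\omega$ and at $\sigma$. Let $b=b_\varepsilon$. Since $d_e$ is invertible modulo $M$, we can choose $a$ monic of degree $n$, and $b_r$ of degree less than $n$, so that $d_ev\equiv b\,d \pmod M$.

Adding a constant multiple of $M$ to $a$, if needed, makes $a$ and $b$ coprime. The plant then satisfies Assumption 1, and it satisfies Assumption 2 for all frequencies.

Take frequencies close to $\bar\omega$ and a regulating gain. By (6),

$$d_e\varphi-\Delta b_\varepsilon f=\Delta R\,(d_ev-b\,d).$$

The vector $d_ev-b\,d$ is divisible by $M$, and its $e$-entry is zero. By Lemma 1, $\Delta R_u$ and $\Delta R_r$ are divisible by $m_S$. Hence $Mm_S$ divides the right-hand side.

Now let all frequencies tend to $\bar\omega$. Lemma 3 with $U=d_e$, $V=\Delta$ and $h=k+\eta$ gives the claim.

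*Case $d_e=0$.* Fix frequencies in $\Omega$ with $\Delta(\mathrm i\omega_j)\ne0$. By Lemma 1, every regulating gain has $f=m_S\tilde f$ with $\deg\tilde f\le\kappa-2k$.

Let $d_\iota$ be a nonzero entry of $d$. Choose $\bar\omega,\sigma>0$ such that $\Delta d_\iota m_S$ is nonzero at $\mathrm i\bar\omega$ and at $\sigma$. Set $b=M$ and $v_\iota=Eb_\varepsilon$, where $E=(s+1)^{n-2}$ if $\iota$ is the input index and $E=1$ otherwise. Choose the remaining entries, with admissible degrees, so that $d_\iota v\equiv v_\iota d\pmod M$.

The entries $b$ and $v_\iota$ are coprime, and $b(\mathrm i\omega_j)\ne0$, so Assumptions 1 and 2 hold. A regulating gain satisfies

$$d_\iota\varphi\equiv\Delta Em_S\,b_\varepsilon\tilde f\pmod M.$$

Lemma 3, with constant sequences, $U=d_\iota$, $V=\Delta Em_S$ and $h=\eta$, gives $\kappa-2k\ge2\eta-6$. ∎

The same leading term appears for periodic signals with a single unknown parameter.

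**Corollary 1.** *Let $n\ge3$, $\omega_{\max}>0$ and $\det F\ne0$. Suppose that a regulating gain exists for every single-input plant satisfying Assumptions 1 and 2 whenever $\omega_j=j\omega_1$ with $0<\omega_1<\omega_{\max}$. Then $\mu\ge(p+1)(2k-6)$.*

*Proof.* In the case $d_e\ne0$, take $\bar\omega=0$ and $\eta=0$, and let $\omega_1\to0$. With $\eta=0$, the argument needs only $d_e(\sigma)\ne0$ and $\Delta(0)\ne0$. The case $d_e=0$ uses one fixed set of frequencies, which can be taken harmonic. ∎

## V. Multi-Input Plants

Theorem 2 suggests that each of the $m+p$ channels needs $2k$ extra states. In fact, all regulated outputs but one can do without them.

Call a filter *split* if it is the direct sum of a filter driven by $(u,y_r)$ and a filter driven by $e$. Parallel filters are split, as are the filters constructed in [1, Sec. VI].

**Theorem 3.** *Let $n\ge m+2$, and consider all plants (1) satisfying Assumption 1.*

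1. *There is a universal parallel filter with $\mu=2k(p+1)+(m+p)N_0$, where $N_0=3m^2(n+1)+1$.*
2. *Every universal filter has $\mu\ge2kp$.*
3. *Every universal split filter has $\mu\ge2k(p+1)-6$.*

**Remark 2.** Item 1 is proved in Appendix B. As in [14], [15], a generic preliminary feedback makes the loop observable from one output. The additional step is a degree estimate, obtained by expanding polynomials in powers of the exosystem polynomial.

*Proof of items 2 and 3.* *2)* Fix frequencies in $\Omega$ and $\sigma>0$ such that $\Delta$ is nonzero at all $\mathrm i\omega_j$ and at $\sigma$. Consider the rows of $[R_u(\sigma)\ \ R_r(\sigma)]$, over all plants and all their regulating gains. We claim that they span $\mathbb R^p$.

Otherwise they all annihilate some $\operatorname{col}(\bar u,\bar y_r)\ne0$. After a change of input coordinates, $\bar u=\operatorname{col}(c,0,\dots,0)$. Let $u_1$ drive $(e_1,y_r)$ through the single-input plant with

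$$a=c+(s-\sigma)(s+1),\qquad b=s-\sigma,\qquad b_r=\bar y_r .$$

For $l\ge2$, let $e_l=u_l/(s+1)$. This plant has order $m+1$ and satisfies Assumptions 1 and 2. After clearing denominators in (4), the first column inside the determinant equals $R_u\bar u+R_r\bar y_r=0$ at $s=\sigma$. So $\varphi(\sigma)=0$ for a regulating gain, which is a contradiction.

Select $p$ rows that are independent at $\sigma$. They form a matrix $\tilde D-\tilde K(sI-F)^{-1}[G\ \ L_r]$ that vanishes at the roots of $m_S$. Its determinant, multiplied by $\Delta$, is a nonzero polynomial of degree at most $\mu$ that is divisible by $m_S^p$. Hence $\mu\ge2kp$.

*3)* Let the blocks driven by $(u,y_r)$ and by $e$ have dimensions $\mu_1,\mu_2$ and characteristic polynomials $\Delta_1,\Delta_2$. The matrix in the previous paragraph involves only the first block, so $\mu_1\ge2kp$.

Choose $\bar\omega\in\Omega$ with $\Delta(\mathrm i\bar\omega)\ne0$. Consider the plant of order $m+2$ given by

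$$e=\frac1{s-\sigma}\operatorname{diag}\Big(\frac{b_\varepsilon}{(s+1)^2},1,\dots,1\Big)u,\qquad y_r=0.$$

For this plant,

$$\varphi=\Delta\det\Big((s-\sigma)R_u\operatorname{diag}\big((s+1)^2,1,\dots,1\big)+R_e\operatorname{diag}(b_\varepsilon,1,\dots,1)\Big).$$

The function $f=\Delta_2\det R_e$ is a polynomial of degree at most $\mu_2$. For frequencies near $\bar\omega$, Lemma 1 gives $\varphi\equiv\Delta_1b_\varepsilon f \pmod{(s-\sigma)m_S}$. Lemma 3 with $U=1$, $V=\Delta_1$ and $h=k$ yields $\mu_2\ge2k-6$. ∎

## VI. Numerical Example

Consider the stable non-minimum-phase plant $b/a=(1-s)/(s+1)^2$ with frequencies $1,2,3$. With $D=(s+1)^2$, we have $Z=(1-s)/(1+s)$ and $\alpha(Z)=2$. By Lemma 4, four coefficients in $f$ suffice, whereas complex interpolation would use six.

The choice $f=s^3-\tfrac72s^2-6$ gives

$$\operatorname{Im}(Zf)(\mathrm i\omega)=\frac{\omega(2-\omega^2)(6-\omega^2)}{1+\omega^2},$$

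which has the required signs $+,-,+$ at the three frequencies. For $\gamma=1$, the bracket in (5) equals

$$(s+1)^3\big(s^7+s^6+14s^5+13s^4+\tfrac{107}2s^3+\tfrac{91}2s^2+42s+30\big).$$

The first column of the Routh array of the second factor is $1,\,1,\,1,\,5,\,\tfrac{13}{10},\,\tfrac{271}{26},\,\tfrac{612}{271},\,30$. The gain is therefore regulating.

For $m=p=1$, $n=3$ and $k=20$, the bounds separate the three classes. The table refers to filters with $(F,L_e)$ stabilizable.

| Plants | Frequencies | States necessary | States sufficient |
|---|---|---|---|
| arbitrary | known | 40 | 46, by [1] |
| minimum phase | unknown | 40 | 46 |
| stable | unknown | 58 | 66 |
| arbitrary | unknown | 68 | 86 |

## VII. Conclusion

When only a static gain is learned, the cost of an unknown frequency depends on the plant class. Under the hypotheses of Section IV, it is $2$, $3$ or $2(p+1)$ states for minimum-phase, stable or arbitrary single-input plants. Outside the minimum-phase class, keeping the dimension of [1] requires retuning the filter itself.

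Several questions remain. The bounds are worst-case, and their proofs place the frequencies near unstable plant zeros, so a known non-resonance margin may allow smaller filters. For $m\ge2$, we have not determined whether filters that are not split can cost less than $2(p+1)$ states per frequency. It is also open whether the gain of Theorem 1 can be obtained directly from a data-based LMI.

## Appendix A. A Gap Property of Polynomials

The following is a classical consequence of the Gauss–Lucas theorem, which states that the roots of a derivative lie in the convex hull of the roots of the polynomial [16].

**Lemma 5.** *If a complex polynomial has no root in $\mathbb C_+$, then two consecutive zero coefficients cannot lie between two nonzero ones.*

*Proof.* Otherwise some derivative $g$, possibly of order zero, is nonconstant with $g(0)\ne0$ and $g'(0)=g''(0)=0$. Its roots $t_l$ then satisfy $\sum t_l^{-1}=\sum t_l^{-2}=0$. By the Gauss–Lucas theorem, $\operatorname{Re}t_l^{-1}\le0$. The first identity makes all $t_l$ imaginary, so $\sum t_l^{-2}<0$. This is a contradiction. ∎

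## Appendix B. Technical Proofs

### A. Proof of Lemma 2

Suppose that $\kappa\le2h-7$. Let $h'=h$ if $\bar\omega>0$, and $h'=2h$ if $\bar\omega=0$. Then $(s-\mathrm i\omega_\varepsilon)^{h'}$ divides $\psi_\varepsilon$. Put $\beta_\varepsilon=Vb_\varepsilon f_\varepsilon$.

Along a subsequence, $f_\varepsilon/\|f_\varepsilon\|$ tends to a real polynomial $\bar f\ne0$ of degree at most $\kappa$. If $\bar\omega>0$, then $\bar f$ has equal orders at $\pm\mathrm i\bar\omega$, so these orders are at most $h-4$. In both cases, $V\cdot(s^2+\bar\omega^2)\bar f$ has order at most $h'-3$ at $\mathrm i\bar\omega$. Consequently, for small $\varepsilon$,

$$\beta_\varepsilon\text{ has at most $h'-3$ roots in a fixed neighborhood of }\mathrm i\bar\omega. \tag{7}$$

For $r>0$, define

$$\psi^r(t)=\psi_\varepsilon(\mathrm i\omega_\varepsilon+rt),\qquad \beta^r(t)=\beta_\varepsilon(\mathrm i\omega_\varepsilon+rt),\qquad \vartheta_\varepsilon(r)=\frac{\|\psi^r\|}{\|\beta^r\|}.$$

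The function $\vartheta_\varepsilon$ is continuous. By (7), it tends to zero as $r\downarrow0$.

We claim that $\liminf\vartheta_\varepsilon(\varepsilon)>0$. For $r=\varepsilon$, the root $\varepsilon+\mathrm i\bar\omega$ of $b_\varepsilon$ corresponds to $t=1+O(\varepsilon)$. If the claim failed, a subsequence of $(\psi^\varepsilon+\beta^\varepsilon)/\|\beta^\varepsilon\|$ would tend to a nonzero polynomial vanishing at $t=1$. By Hurwitz's theorem, this contradicts hypothesis 3.

Hence there are a constant $\vartheta>0$ and radii $r_\varepsilon\in(0,\varepsilon]$ with $\vartheta_\varepsilon(r_\varepsilon)=\vartheta$. Divide $\psi^{r_\varepsilon}$ and $\beta^{r_\varepsilon}$ by $\|\beta^{r_\varepsilon}\|$, and pass to nonzero limits $\psi_0$ and $\beta_0$.

Then $t^{h'}$ divides $\psi_0$, while $\deg\beta_0\le h'-3$ by (7). So $\psi_0+\beta_0$ has zero coefficients in degrees $h'-2$ and $h'-1$, and nonzero coefficients on both sides. By hypothesis 3 it has no root in $\mathbb C_+$. This contradicts Lemma 5. ∎

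### B. Proof of Theorem 1, Item 2

*1) Decomposition of the filter.* Write $\Delta=\Delta_e\Delta_u$, where $\Delta_e$ is the characteristic polynomial of $F$ on the reachable subspace of $(F,L_e)$. Let $\mu_e,\mu_u$ be the degrees of the two factors. By hypothesis, $\Delta_u$ is Hurwitz. For every $K$, the function $f=\Delta_eR_e$ is a polynomial of degree less than $\mu_e$. We need the following fact:

$$\text{if scalar multiples of pairs }(\Delta R_u,f)\text{ tend to }(g,0),\text{ then }\Delta_e\text{ divides }g. \tag{8}$$

To see this, note that the pairs

$$\Big(\Delta\,\big(c-K(sI-F)^{-1}G\big),\ -\Delta_eK(sI-F)^{-1}L_e\Big),$$

with $c$ and $K$ arbitrary, form a finite-dimensional linear space. So $(g,0)$ is such a pair. Its $K$ vanishes on the reachable subspace of $(F,L_e)$. Thus $\Delta_uK(sI-F)^{-1}G$ is a polynomial, which proves (8).

We use the stable plants with $a=(s+1)^3$, $b=\gamma b_\varepsilon$ and $b_r=0$. Here $\gamma>0$, and $\bar\omega\in\Omega$ satisfies $\Delta(\mathrm i\bar\omega)\ne0$. For frequencies near $\bar\omega$, a regulating gain has $\Delta R_u=m_SD$ and

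$$\varphi=am_SD+\gamma b_\varepsilon\Delta_uf. \tag{9}$$

*2) Passage to a limit.* For small $\varepsilon$, consider the space of real polynomials in $\omega$

$$\mathcal T_\varepsilon=\big\{\operatorname{Im}(b_\varepsilon a^*\Delta_u\Delta_e^*\,q)(\mathrm i\omega):\ q\in\mathbb R[s],\ \deg q<\mu-2k\big\}.$$

The Wronskian of a basis of $\mathcal T_\varepsilon$ is a nonzero polynomial. Choose $\omega_\varepsilon$ with $|\omega_\varepsilon-\bar\omega|\le\bar\omega\varepsilon^2$ at which it does not vanish. Then

$$\text{every nonzero element of }\mathcal T_\varepsilon\text{ has order less than }\mu-2k\text{ at }\omega_\varepsilon. \tag{10}$$

Take a sequence of problems in which $\gamma_l\to\infty$ and all frequencies tend to $\omega_\varepsilon$. Let $\varphi_l,D_l,f_l$ come from regulating gains. Rescale them so that $(D_l,\gamma_lf_l)$ has unit norm, and pass to a limit $(D_\varepsilon,f_\varepsilon)\ne0$ of these pairs. Then $\varphi_l$ tends to

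$$\varphi_\varepsilon=a\,(s^2+\omega_\varepsilon^2)^kD_\varepsilon+b_\varepsilon\Delta_uf_\varepsilon ,$$

which is zero or has no root in $\mathbb C_+$. Since $b_\varepsilon$ has roots in $\mathbb C_+$, it follows that $D_\varepsilon\ne0$.

Moreover $f_l\to0$ and $\Delta_e(\mathrm i\omega_\varepsilon)\ne0$. So (8) gives $D_\varepsilon=\Delta_e\tilde D$ with $\deg\tilde D\le\mu_u-2k$. In particular,

$$\mu_u\ge2k. \tag{11}$$

Suppose that $f_\varepsilon\ne0$ along a sequence $\varepsilon\downarrow0$. Lemma 2 with $V=\Delta_u$ and $h=k$ gives $\mu_e-1\ge2k-6$. Then $\mu\ge\max\{2k,\,4k-5\}\ge3k-2$, as required. We may therefore fix a small $\varepsilon$ with $f_\varepsilon=0$.

*3) Counting oscillations.* We use the phase argument underlying the Hermite–Biehler theorem. Let $\nu$ be the order of $D_\varepsilon$ at $s_0=\mathrm i\omega_\varepsilon$, and put $\Theta_l=\varphi_la^*D_l^*$. Its limit has order $k+2\nu$ at $s_0$, so exactly $k+2\nu$ roots of $\Theta_l$ tend to $s_0$. Among them are $k+\nu$ roots of $\varphi_l$, which have negative real part. Hence at most $\nu$ of them lie in $\mathbb C_+$.

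Follow $\Theta_l(\mathrm i\omega)$ over $[\omega_\varepsilon-\delta,\omega_\varepsilon+\delta]$, with $\delta$ small and $l$ large. Roots on the imaginary axis contribute, up to constants, real factors, which we remove. Each other root tending to $s_0$ changes the argument by $\pi+o(1)$ if it lies on the left, and by $-\pi+o(1)$ if it lies on the right. All remaining roots together change it by less than $\pi/2$.

The argument therefore increases by more than $(k-1)\pi$. It follows that $\operatorname{Im}\Theta_l(\mathrm i\omega)$ has at least $k-1$ distinct zeros in the interval.

Since $m_S|aD_l|^2$ is real on the imaginary axis, (9) gives

$$\operatorname{Im}\Theta_l(\mathrm i\omega)=\gamma_l\operatorname{Im}(b_\varepsilon a^*\Delta_uf_lD_l^*)(\mathrm i\omega).$$

Here $f_l\ne0$, because $m_S$ does not divide $\varphi_l$. Pass to a subsequence along which $f_l/\|f_l\|\to\hat f$, and put

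$$\Xi=b_\varepsilon a^*\Delta_u\Delta_e^*\,\hat f\tilde D^*\ne0 .$$

Since $\deg(\hat f\tilde D^*)<\mu-2k$, the function $\operatorname{Im}\Xi(\mathrm i\omega)$ belongs to $\mathcal T_\varepsilon$. As $\delta$ was arbitrarily small, Rolle's theorem shows that it has order at least $k-1$ at $\omega_\varepsilon$.

*4) Conclusion.* If this function is not identically zero, (10) gives $\mu\ge3k$.

Otherwise $\Xi$ is even. It then has at least $\mu_u$ roots in $\mathbb C_+$, namely the negatives of the roots of $\Delta_u$. Since $\Delta_u$ is Hurwitz, they are roots of $\Xi/\Delta_u$. Thus

$$\mu_u\le5+\mu_e+(\mu_e-1)+(\mu_u-2k),$$

that is, $\mu_e\ge k-2$. Together with (11), this gives $\mu\ge3k-2$. ∎

### C. Proof of Theorem 3, Item 1

Give $2k+N_0$ states to $e_1$ and to each entry of $u$ and $y_r$. These are $p+1$ channels. Give $N_0$ states to each of $e_2,\dots,e_m$.

*1) Reduction to a polynomial identity.* Put $\xi=1/(s+1)$. Then $z=m_S/(s+1)^{2k}$ is a polynomial in $\xi$ of degree $2k$, with $z(0)=1$. All degrees and evaluations below refer to $\xi$.

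Choose $K_0$ so that every eigenvalue of $A_0=A+BK_0$ equals $-1$, and set

$$W=\operatorname{col}(W_u,W_e,W_r)=\begin{bmatrix}I+K_0(sI-A_0)^{-1}B\\ C(sI-A_0)^{-1}B\end{bmatrix}.$$

This is a polynomial in $\xi$ of degree at most $n$, with $W(0)=\operatorname{col}(I,0)$. By observability, $W(\xi)$ has full column rank for all $\xi\in\mathbb C$. By Assumption 2, $W_e$ is invertible at the roots of $z$.

By (4), $\varphi$ equals $\det(RW)$ times a power of $s+1$. It therefore suffices to find a polynomial $R$ with admissible column degrees such that

$$R(0)=[I\ \ 0],\qquad z\text{ divides }R_u\text{ and }R_r,\qquad \det(RW)=1.$$

*2) Preliminary feedback.* Let $W_1$ be the first row of $W_e$, and let $W_2$ collect its other rows. For a constant matrix $X=[X_u\ \ X_2\ \ X_r]$, put

$$R^0=[z(I+\xi X_u)\ \ \ 0\ \ \ \xi X_2\ \ \ \xi zX_r],$$

where the zero column corresponds to $e_1$. Then $J:=R^0W=zJ_1+J_0$, with

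$$J_1=(I+\xi X_u)W_u+\xi X_rW_r,\qquad J_0=\xi X_2W_2 .$$

Fix a real $\xi_0\ne0$ at which $W_u$ and $W_e$ are invertible. We claim that some real $X$ has both of the following properties.

- (a) $\operatorname{col}(J,W_1)$ has full column rank for all $\xi\in\mathbb C$.
- (b) At $\xi_0$, the matrix $J_1$ is invertible and $\operatorname{col}(\lambda J_1+J_0,\,W_1)$ has full column rank for all $\lambda\in\mathbb C$.

For (a), note that $J(0)=I$. Since $W_1\ne0$, the pairs $(\xi,[v])\in(\mathbb C\setminus\{0\})\times\mathbb P^{m-1}$ with $W_1(\xi)v=0$ form a variety of dimension at most $m-1$. At each such pair, $\operatorname{col}(zW_u,W_2,zW_r)v\ne0$, by the two rank properties of $W$. So $Jv=0$ imposes $m$ independent affine conditions on $X$. The matrices $X$ violating (a) therefore lie in a proper algebraic subset.

For (b), apply the same count to the pairs $(\lambda,[v])$ with $W_1(\xi_0)v=0$, for which $W_2(\xi_0)v\ne0$. Also, $\det J_1(\xi_0)\ne0$ at $X=0$. A proper algebraic subset cannot contain all real matrices, so the claim follows.

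*3) Feedback from $e_1$.* Define the square polynomial matrix $\mathcal C$ by

$$W_1\operatorname{adj}(\lambda J_1+J_0)=[1\ \ \lambda\ \cdots\ \lambda^{m-1}]\,\mathcal C .$$

By (b), the pair $(W_1,J_1^{-1}J_0)$ is observable at $\xi_0$. Up to invertible factors, $\mathcal C(\xi_0)$ is its observability matrix. Hence $c=\det\mathcal C\ne0$. Both $c$ and $\operatorname{adj}\mathcal C$ have degree at most $N'=m^2(n+1)$.

Put $\delta_0=\det J$ and $\delta=W_1\operatorname{adj}J=[1\ \ z\ \cdots\ z^{m-1}]\,\mathcal C$. At a root of $\delta_0$ we have $\xi\ne0$. There, by (a), $\ker J$ is a line on which $W_1$ does not vanish, so $\delta\ne0$. Thus $\delta_0$ and the entries of $\xi\delta$ have no common root.

Reduce the coefficients of their Bézout identity modulo $\xi c$. This gives a scalar $\theta$ and a column $f^0$, both of degree at most $N'$, such that

$$1-\theta\delta_0-\xi\delta f^0=\xi c\,g,\qquad \deg g\le2km+2N' .$$

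By repeated division, write $g=\sum_{l=0}^{m-1}z^lg_l$ with $\deg g_l\le2k+2N'$. The column

$$f=f^0+(\operatorname{adj}\mathcal C)\operatorname{col}(g_0,\dots,g_{m-1})$$

then has degree at most $2k+3N'$ and satisfies

$$\theta\delta_0+\xi\delta f=1. \tag{12}$$

In particular, $\theta(0)=1$.

*4) Clearing the denominator.* By (12), the map $q\mapsto qf \bmod\theta$ sends $\mathbb R[\xi]^{1\times m}$ onto $\mathbb R[\xi]/(\theta)$. A row-reduced basis matrix $Y$ of its kernel therefore has determinant proportional to $\theta$ and degree at most $\deg\theta$. Multiply $Y$ on the left by $Y(0)^{-1}$, so that $Y(0)=I$ and $\det Y=\theta$.

Let $R$ be $YR^0$ with its zero $e_1$-column replaced by the polynomial column $\xi Yf/\theta$. Then $R(0)=[I\ \ 0]$, and $z$ divides $R_u$ and $R_r$. The columns for $u$, $y_r$ and $e_1$ have degree at most $2k+3N'+1=2k+N_0$. The other columns have degree at most $N'+1\le N_0$. Finally, by (12),

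$$\det(RW)=\theta\det\big(J+\xi fW_1/\theta\big)=\theta\delta_0+\xi\delta f=1.\qquad∎$$
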